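\documentclass[a4paper,12pt]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{times}
\usepackage{hyperref}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\ind}{{\bf 1}}
\newcommand{\oG}{\overline{G}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{\bf \Large Gated Infinite Server Queues at Every Load:\\ A Sharp Comparison with $M/GI/\infty$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We compare the gated $M/GI/\infty$ queue with the ordinary one. For every arrival rate $\lambda$ and every service time distribution with finite mean, the length of the stage in progress in steady state lies stochastically between the longest service time present in the ordinary queue at rate $\lambda$ and at rate $e\lambda$. In particular, at load $\rho$ the gated system is empty with probability between $e^{-e\rho}$ and $e^{-\rho}$. Both constants are optimal. The exact heavy traffic exponent is identified as the value of an optimal search problem. For arbitrary service times, possibly of infinite mean, we give a necessary and sufficient condition for busy periods to be finite, in terms of systems with truncated service times. Together these results yield explicit extinction and survival tests for Lamperti's maximal branching process, which have optimal exponents and need no regularity of the offspring tail.
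\end{abstract}

\section{Introduction: The cost of a gate in an infinite server system}

Customers arrive at a station with infinitely many servers in a Poisson stream of rate $\lambda$. Their service times are independent copies of a positive random variable $\sigma$ with distribution $G$, and $\rho:=\lambda\bE\sigma$ is the load. In the {\em ordinary} queue every customer starts service on arrival. In the {\em gated} queue a customer who finds any server busy must wait until all servers are free. Everyone waiting is then admitted at once and a new {\em stage} begins, lasting as long as the longest service time in it. A customer who finds the system empty starts a stage alone.

The ordinary queue is solved by explicit formulas; for instance it is empty with probability $e^{-\rho}$ whatever $G$ is. The gated queue, introduced by Browne, Coffman, Gilbert and Wright \cite{Browne1}, leads instead to a Fredholm integral equation. They gave stability conditions, bounds and approximations, and treated uniform service times in detail in \cite{Browne2}. The system is stable exactly when $\rho<\infty$, as shown by Aldous, Miyazawa and Rolski \cite{AMR} and by Pinotsi and Zazanis \cite{PZ1}. Heavy traffic asymptotics were found by Tan and Knessl \cite{TK} for uniform service times, and by Lebedev \cite{Leb1}, \cite{Leb2} under domain of attraction hypotheses. Our starting point is the recent paper \cite{PZ2} of Pinotsi and Zazanis, which expands the stationary stage length density in a series when $\bE e^{r\sigma}<\infty$ for some $r>\lambda$. That paper also notes that gating can be a poor policy. We ask how poor it can be, with no restriction on the traffic or on the shape of $G$.

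Let $L$ be the length of the stage in progress in steady state, with $L=0$ if the system is empty. In section \ref{sec:stat} we prove that, whenever $\rho<\infty$,
\[
\exp\big(-e\lambda\,\bE[\sigma;\sigma>y]\big)\;\le\;\bP(L\le y)\;\le\;\exp\big(-\lambda\,\bE[\sigma;\sigma>y]\big),\qquad y\ge0 .
\]
The right side is the distribution function of the longest total service time among the customers present in the ordinary queue. In this sense {\em the gate never costs more than multiplying the arrival rate by $e$}. The bounds determine the mean waiting time within a factor $e$ at every load. We also find the limit of $-\lambda^{-1}\log\bP(L\le y)$ as $\lambda\to\infty$ for every $G$ with finite mean, and deduce that neither constant can be improved. The limit is the value of a one-sided search problem \cite{BZ}, also known as online bidding, whose optimal randomized competitive ratio is $e$ (Chrobak, Kenyon, Noga and Young \cite{CKNY}). This explains the constant. The main work is to show that it is valid at every finite load, with no prefactor.

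The absence of a prefactor matters in section \ref{sec:inf}, where $\bE\sigma$ may be infinite and we ask whether busy periods end. The stage lengths form a maximal branching process in the sense of Lamperti \cite{Lam1}; see Lebedev \cite{Leb3} for this connection. In our notation, Lamperti's conditions are $\limsup_{y\to\infty}\lambda y\bP(\sigma>y)<e^{-\gamma}$ for recurrence and $\liminf_{y\to\infty}\lambda y\bP(\sigma>y)>e^{-\gamma}$ for transience, $\gamma$ being Euler's constant. A second order refinement is in \cite{Lam2}, and a recent account in \cite{HM}. These conditions need pointwise control of the tail. We show, for every $G$, that busy periods are almost surely finite if and only if $\int_0^\infty p(t)\,dt=\infty$, where $p(t)$ is the probability that the gated system with service times $\sigma\wedge t$ is empty. The bounds above then give the explicit sufficient condition
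\[
\int_0^\infty \exp\big(-e\lambda\,\bE(\sigma\wedge t)\big)\,dt=\infty .
\]
Without the factor $e$ this is the recurrence criterion for the ordinary queue (see Popov \cite{Popov}). When $\bE(\sigma\wedge t)\sim\log t$ the critical arrival rate therefore lies in $[1/e,1]$. We show that it can be arbitrarily close to either end, so Lamperti's value $e^{-\gamma}$ does not extend to irregular tails. Two analytic lemmas are proved in the Appendix.

\section{The gated $M/GI/\infty$ system and the stage in progress}\label{sec:stat}

The distribution $G$ on $(0,\infty)$ is arbitrary and may have atoms. Put $\oG:=1-G$ and
\[
T(y):=\lambda\oG(y),\qquad \rho(y):=\lambda\,\bE[\sigma;\sigma>y]=\int_0^\infty\big(T(x)\wedge T(y)\big)\,dx .
\]
We call $T$ the {\em tail} of the system. Any nonincreasing, right continuous $T:[0,\infty)\to[0,\infty)$ vanishing at infinity is the tail of a system with $\lambda=T(0)$.

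Let $Y_1,Y_2,\ldots$ be the stage lengths in one busy period, with $Y_n=0$ once it has ended. Then $Y_1$ has distribution $G$. Also $Y_{n+1}\le y$ exactly when no service time exceeding $y$ arrives during stage $n$. Thus $\{Y_n\}$ is a Markov chain, absorbed at $0$, with
\begin{equation}\label{kernel}
\bP(Y_{n+1}\le y\mid Y_n=x)=e^{-xT(y)},\qquad x,y\ge0 .
\end{equation}
The busy period has length $B:=\sum_nY_n$. On $(0,\infty)$ define the measure $\mu:=\lambda\sum_n\bP(Y_n\in\cdot\,)$, and set
\[
W(y):=1+\int_{(0,y]}x\,\mu(dx),\qquad A=A(T):=W(\infty)=1+\lambda\bE B ,
\]
with $A(0):=1$. We regard $W(dx)$ as a measure on $[0,\infty)$ with a unit atom at $0$. Idle periods have mean $1/\lambda$. If $A<\infty$, the renewal reward theorem shows that the time stationary length $L$ of the stage in progress satisfies
\begin{equation}\label{L}
\bP(L\le y)=W(y)/A .
\end{equation}
Normalizing $\mu$ gives the stationary stage length law studied in \cite{PZ2}. Given $L>0$, the law of $L$ is its length biased version.

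\begin{theorem}\label{th:main}
For every $\lambda>0$ and every $G$ with finite mean, $A<\infty$ and
\begin{equation}\label{main}
e^{-e\rho(y)}\;\le\;\bP(L\le y)\;\le\;e^{-\rho(y)},\qquad y\ge0 .
\end{equation}
In particular $e^{\rho}-1\le\lambda\bE B\le e^{e\rho}-1$.
\end{theorem}

The proof occupies sections \ref{sec:bal} and \ref{sec:key}.

\begin{remark}
Since Poisson arrivals see time averages, the stationary waiting time $D$ at the gate is distributed as $L$ times an independent uniform variable on $[0,1]$. So (\ref{main}) gives stochastic bounds on $D$, and
\[
\frac12\int_0^\infty\big(1-e^{-\rho(y)}\big)\,dy\;\le\;\bE D\;\le\;\frac12\int_0^\infty\big(1-e^{-e\rho(y)}\big)\,dy .
\]
The right side is at most $e$ times the left.
\end{remark}

\subsection{The balance equation and its consequences}\label{sec:bal}

Summing (\ref{kernel}) over the stages of a busy period we obtain the balance equation
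\begin{equation}\label{balance}
\mu(y,\infty)=\psi(T(y)),\quad y\ge0,\qquad\mbox{where }\;\psi(u):=u+\int(1-e^{-ux})\,\mu(dx)\;\le\;Au .
\end{equation}

\begin{lemma}\label{le:mono}
$A(T)$ is nondecreasing in $T$ and is finite if $T$ has bounded support. Moreover $A(T\ind_{[0,t)})\uparrow A(T)$ as $t\to\infty$.
\end{lemma}
\begin{proof}
The nonincreasing functions $U_n(y):=\lambda\bP(Y_n>y)$ satisfy $U_1=T$ and
\[
U_{n+1}(y)=\int_0^\infty e^{-r}\,U_n\big(r/T(y)\big)\,dr ,
\]
with $U_n(\infty):=0$. Since $A=1+\sum_n\int_0^\infty U_n(y)\,dy$, the first and last assertions follow by induction and monotone convergence. If $\sigma\le t$, every stage has length at most $t$ and is the last one with probability at least $e^{-\lambda t}$, so $\bE B<\infty$.
\end{proof}

For $\eps\in(0,1)$ write $H_\eps:=\eps^{-1}\log(1/\eps)$.

\begin{lemma}\label{le:W}
Suppose that $A<\infty$. Let $y\ge0$ and $u:=T(y)$. Then
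\begin{equation}\label{flux}
\int_{(y,\infty)}e^{-ux}\,\mu(dx)\;=\;u+\int_{(0,y]}(1-e^{-ux})\,\mu(dx),
\end{equation}
and the following hold.
\begin{itemize}
\item[(a)] For every $z>y$, $\;e^{y(T(y)-T(z))}\le W(z)/W(y)\le1+uze^{uz}$.
\item[(b)] $A/W(y)\le A(T\wedge u)$.
\item[(c)] If $uy\ge H_\eps$, there is a $z>y$ with $W(z)\ge e^{(1-\eps)uz}\,W(y)$.
\end{itemize}
\end{lemma}
\begin{proof}
By (\ref{balance}) the measure $\mu$ is finite, and (\ref{flux}) is a rearrangement of (\ref{balance}).

(a) The left side of (\ref{flux}) is at least $z^{-1}e^{-uz}(W(z)-W(y))$ and the right side is at most $uW(y)$. This gives the upper bound. For the lower bound note that $x\wedge y\le xe^{-rx}+y(1-e^{-rx})$ for $r\ge0$. Hence
\[
C:=W(y)+y\,\mu(y,\infty)=1+\int(x\wedge y)\,\mu(dx)\;\le\;\psi'(r)+y\psi(r),
\]
so $(C-y\psi(r))e^{ry}$ is nonincreasing in $r$. At $r=T(y)$ it equals $W(y)e^{yT(y)}$. At $r=T(z)$ it equals $(W(y)+y\,\mu(y,z])e^{yT(z)}$, which is at most $W(z)e^{yT(z)}$.

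(b) Call a maximal string of consecutive stages longer than $y$ a run. By (\ref{kernel}), a run evolves like a busy period of the system with tail $T\wedge u$. If $w(z)$ is the mean duration of a run whose first stage has length $z$, then $A(T\wedge u)=1+\lambda\int_{(y,\infty)}w(z)\,G(dz)$. A run begins either with $Y_1$ or after a stage of length $x\in(0,y]$. After such a stage, the next stage length lies in a Borel set $F\subset(y,\infty)$ with probability at most $\lambda xG(F)$, the mean number of arrivals with service time in $F$. The mean number of runs starting in $F$ is therefore at most $W(y)G(F)$. Consequently $A-W(y)\le W(y)\big(A(T\wedge u)-1\big)$.

(c) Multiply (\ref{flux}) by $y$. Since $(1-e^{-ux})/x$ decreases in $x$,
\[
(1-e^{-uy})W(y)\;\le\;\int_{(y,\infty)}e^{-ux}\,W(dx)=\int_y^\infty ue^{-uz}\big(W(z)-W(y)\big)\,dz .
\]
That is, $W(y)\le\int_y^\infty ue^{-uz}W(z)\,dz$. If no $z$ had the stated property, this integral would be smaller than $\eps^{-1}e^{-\eps uy}W(y)\le W(y)$, a contradiction.
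\end{proof}

\subsection{The upper bound on the mean busy period}\label{sec:key}

We now show that $\log A\le e\rho$. One would like to integrate an inequality of the form $\log W(ey)-\log W(y)\le eyT(y)$ against $dy/y$. That inequality is false, already for constant service times. We shall replace $W$ by a slightly larger function, and the dilation by $e$ by a random dilation whose law depends on $yT(y)$.

Throughout, $Z$ has the gamma density $x^3e^{-x}/6$, and
\[
K(s):=\log\bE Z^s,\qquad \kappa:=\frac{7}{2e}=1.2875\ldots,\qquad \xi:=Z/\kappa .
\]
A function $M$ on $(0,\infty)$ is called {\em admissible} if it is bounded and nondecreasing with $M(0+)=1$. The next two lemmas are proved in the Appendix.

\begin{lemma}\label{le:gamma}
For admissible $M$ put $\ell(x):=\log M(e^x)$ and $v(x):=\log\bE M(e^xZ)$. Then $v-\ell$ is integrable on $\bR$ and
\[
\int_\bR\big(v(x)-\ell(x)\big)\,dx\;\ge\;\int_\bR K\big(v'(x)\big)\,dx .
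\]
\end{lemma}

\begin{lemma}\label{le:elem}
For $h\ge0$ let
\begin{align*}
I_1(h)&:=\bE\Big[\Big(1+\frac h2(\xi\vee1)\Big)e^{-h\xi}\Big],\\
I_2(h)&:=\sup_{a\ge1}\;ha\,\bE\Big[\Big(1+\frac h2(\xi-a)\Big)e^{-h(\xi-a)};\,\xi\ge a\Big].
\end{align*}
Then $I_1(h)+I_2(h)\le(1+h/2)\,(1+h/\kappa)^{-1/2}$.
\end{lemma}

The first of them yields a bound on the total growth of any admissible function.

\begin{proposition}\label{prop:growth}
Let $T$ be a continuously differentiable tail with bounded support and put $h(y):=yT(y)$. For every admissible $M$,
\begin{equation}\label{growth}
\log M(\infty)\;\le\;e\rho+\int_0^\infty\log\left(\sqrt{1+h(y)/\kappa}\;\,\frac{\bE\big[e^{-h(y)\xi}M(y\xi)\big]}{M(y)}\right)\frac{dy}{y}.
\end{equation}
\end{proposition}
\begin{proof}
The function $\Gamma'/\Gamma$ is concave, so its value at $x$ is at least its average over $[x-\frac12,x+\frac12]$, which is $\log(x-\frac12)$. Thus $K'(s)\ge\log(s+\frac72)$. Since $e\kappa=\frac72$, we get for $s\ge0$ and $\beta\ge\kappa$
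\begin{equation}\label{legendre}
s\log(e\beta)-K(s)\;\le\;\int_{e\kappa}^{e\beta}\log\frac{e\beta}{r}\,dr\;=\;e(\beta-\kappa)-\frac72\log\frac\beta\kappa\;=:\;\Theta(\beta).
\end{equation}
Let $\beta(x):=\kappa+h(e^x)$. This function is bounded, exceeds $1$, and tends to $\kappa$ as $x\to\pm\infty$. The map
\[
t(x):=x-\log\beta(x)=-\log\big(T(e^x)+\kappa e^{-x}\big)
\]
is an increasing $C^1$ diffeomorphism of $\bR$. Denote its inverse by $x(t)$. With $v$ and $\ell$ as in Lemma \ref{le:gamma}, Tonelli's theorem gives
\[
\int_\bR\big(v(x)-v(t(x))\big)\,dx=\int_\bR v'(t)\,\big(x(t)-t\big)\,dt=\int_\bR v'(t)\log\beta(x(t))\,dt .
\]
Also $\int_\bR v'(t)\,dt=\log M(\infty)$. By Lemma \ref{le:gamma} and then (\ref{legendre}),
\begin{align*}
\log M(\infty)-\int_\bR\big(v(t(x))-\ell(x)\big)\,dx
&\le\int_\bR\Big(v'(t)\log\big(e\beta(x(t))\big)-K(v'(t))\Big)\,dt\\
&\le\int_\bR\Theta(\beta(x))\Big(1-\frac{\beta'(x)}{\beta(x)}\Big)\,dx
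\;=\;\int_\bR\Theta(\beta(x))\,dx .
\end{align*}
The term containing $\beta'$ integrates to zero because $\beta$ has the same limit at both ends. Now put $y=e^x$ and $h=h(y)$. Then $\Theta(\beta(x))=eh-\frac72\log(1+h/\kappa)$, and a comparison of gamma densities gives
\[
e^{v(t(x))}=\bE M\Big(\frac{yZ}{\kappa+h}\Big)=(1+h/\kappa)^4\;\bE\big[e^{-h\xi}M(y\xi)\big].
\]
As $\int_0^\infty h(y)\,dy/y=\rho$, we obtain (\ref{growth}).
\end{proof}

\begin{proposition}\label{prop:A}
For every tail $T$, $\;\log A(T)\le e\int_0^\infty T(y)\,dy$.
\end{proposition}
\begin{proof}
By Lemma \ref{le:mono} we may assume that $T$ has bounded support. Extend $T$ by the value $\lambda$ to the negative axis and convolve it with a smooth probability density on $[0,\delta]$. This increases $T$, and increases its integral over $[0,\infty)$ by at most $\lambda\delta$. So we may also assume that $T$ is smooth. Define
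\[
N(y,u):=\int_{[0,y]}\frac{2+uy}{2+ux}\,W(dx),\qquad M(y):=\sup_{0\le x\le y}N\big(x,T(x)\big).
\]
The function $N$ is nondecreasing in each argument. Also $W(y)\le M(y)\le(1+\lambda y/2)W(y)$, and $M$ is constant where $T=0$. Thus $M$ is admissible and $M(\infty)\ge A$. It suffices to show that the integrand in (\ref{growth}) is nonpositive.

Fix $y>0$ and write $u=T(y)$, $h=uy$. If $u=0$ then $M(y\xi)\le M(y)$ and we are done. Let $u>0$. For $t>1$ and $y<z\le ty$,
\[
N\big(z,T(z)\big)\le N(ty,u)=\frac{2+ht}{2+h}\,N(y,u)+\int_{(y,ty]}\frac{2+ht}{2+ux}\,x\,\mu(dx).
\]
It follows that, for every $t>0$,
\[
M(ty)\le\frac{1+\frac h2(t\vee1)}{1+h/2}\,M(y)+\int_{(y,\infty)}\ind\Big(t\ge\frac xy\Big)\Big(1+\frac h2\Big(t-\frac xy\Big)\Big)\,x\,\mu(dx).
\]
Put $t=\xi$, multiply by $e^{-h\xi}$ and take expectations. Using $a=x/y$ in the definition of $I_2$, so that $ha=ux$, we get
\[
\bE\big[e^{-h\xi}M(y\xi)\big]\le\frac{I_1(h)\,M(y)}{1+h/2}+\frac{I_2(h)}{u}\int_{(y,\infty)}e^{-ux}\,\mu(dx).
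\]
By (\ref{flux}) and the inequality $1-e^{-r}\le2r/(2+r)$ for $r\ge0$,
\[
\frac1u\int_{(y,\infty)}e^{-ux}\,\mu(dx)\le\int_{[0,y]}\frac{2}{2+ux}\,W(dx)=\frac{N(y,u)}{1+h/2}\le\frac{M(y)}{1+h/2}.
\]
Lemma \ref{le:elem} now gives $\bE[e^{-h\xi}M(y\xi)]\le(1+h/\kappa)^{-1/2}M(y)$, as required.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
By Proposition \ref{prop:A}, $A<\infty$. Applying the same proposition to $T\wedge T(y)$ and using Lemma \ref{le:W}(b), we get $A/W(y)\le e^{e\rho(y)}$. Next apply the lower bound of Lemma \ref{le:W}(a) along the points $y_k=y+k\delta$:
\[
\log\frac{A}{W(y)}\ge\sum_{k\ge0}y_k\big(T(y_k)-T(y_{k+1})\big)\ge\rho(y)-\lambda\delta .
\]
Letting $\delta\to0$ and recalling (\ref{L}) proves (\ref{main}). The bounds on $\bE B$ are the case $y=0$.
\end{proof}

\subsection{Heavy traffic and the optimality of the constants}\label{sec:heavy}

For $y\ge0$ define
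\[
V(y):=\inf\Big\{\sum_{k\ge0}y_{k+1}\,\oG(y_k)\;:\;y=y_0<y_1<y_2<\cdots,\;\;y_k\to\infty\Big\}.
\]
Thus $V(0)$ is the least expected total payment of someone who makes increasing bids, paying each of them, until a bid reaches the unknown value $\sigma$.

\begin{theorem}\label{th:heavy}
For every fixed $G$ with finite mean and every $y\ge0$,
\[
\lim_{\lambda\to\infty}-\frac1\lambda\log\bP(L\le y)=V(y).
\]
\end{theorem}
\begin{proof}
Take a sequence as in the definition of $V(y)$ and put $c_k:=y_{k+1}\oG(y_k)$. By Lemma \ref{le:W}(a) and Theorem \ref{th:main},
\[
\frac{A}{W(y)}\le\exp\big(e\lambda\,\bE[\sigma;\sigma>y_n]\big)\prod_{k<n}\big(1+\lambda c_ke^{\lambda c_k}\big).
\]
Take logarithms, divide by $\lambda$, and let $\lambda\to\infty$ and then $n\to\infty$. The upper limit is at most $\sum_kc_k$, and hence at most $V(y)$.

For the lower limit suppose first that $y>0$, and fix $\eps\in(0,1)$. The bids $2^kx$ show that $V(x)\le4\,\bE[\sigma;\sigma>x]$ for $x>0$. Since $\bE\sigma<\infty$, there is a $\delta>0$ such that $V(x)\le\eps$ whenever $x>0$ and $\oG(x)<\delta$. Let $\lambda\ge H_\eps/(\delta y)$ and $y_0:=y$. As long as $\oG(y_k)\ge\delta$, Lemma \ref{le:W}(c) provides $y_{k+1}>y_k$ with
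\[
W(y_{k+1})\ge W(y_k)\exp\big((1-\eps)\lambda\,y_{k+1}\oG(y_k)\big).
\]
Each step multiplies $W$ by at least $e^{(1-\eps)H_\eps}$ and $A<\infty$, so the construction stops at some $y_n$ with $V(y_n)\le\eps$. Therefore
\[
\frac1\lambda\log\frac A{W(y)}\ge(1-\eps)\sum_{k<n}y_{k+1}\oG(y_k)\ge(1-\eps)\big(V(y)-\eps\big).
\]
The case $y=0$ follows by letting $x\downarrow0$ in $\bP(L=0)\le\bP(L\le x)$ and $V(0)\le x+V(x)$.
\end{proof}

\begin{corollary}\label{cor:sharp}
In (\ref{main}), even for $y=0$, the factor $e$ multiplying $\rho(y)$ on the left cannot be decreased, and the factor $1$ on the right cannot be increased.
\end{corollary}
\begin{proof}
For $\sigma\equiv1$ we have $V(0)=1=\bE\sigma$, which settles the right side. For the left side we use a tail of the kind that gives the lower bound for online bidding in \cite{CKNY}. Let $b>1$, and let $\oG(y)=1/(y\vee1)$ for $y<b$ and $\oG(y)=0$ otherwise, so that $\bE\sigma=1+\log b$. Given a sequence of bids, put $z_k:=y_k\vee1$. If $y_{k+1}>1$ and $y_k<b$, then
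\[
y_{k+1}\oG(y_k)=z_{k+1}/z_k\ge e\log(z_{k+1}/z_k).
\]
Summing gives $V(0)\ge e\log b$. Apply Theorem \ref{th:heavy} and let $b\to\infty$.
\end{proof}

\begin{remark}
For exponential service times of mean $1$, Theorem \ref{th:main} holds with $\rho(y)=\lambda(1+y)e^{-y}$ for all $\lambda$, while the series of \cite{PZ2} is derived for $\lambda<1$. In this case $V(0)$ is the minimum studied in \cite{BZ}. For service times uniform on $[0,1]$ and $y\le1$ we have $\rho(y)=\lambda(1-y^2)/2$ and $V(y)=1-y$. Indeed $z(1-y)+(1-z)\ge1-y$ for $y<z<1$, so deleting the last bid below $1$ never increases the cost.
\end{remark}

\section{Service times with infinite mean: termination of the busy period}\label{sec:inf}

We now drop the assumption $\bE\sigma<\infty$. Put
\[
m(t):=\bE(\sigma\wedge t),\qquad p(t):=1/A(T\ind_{[0,t)}),\qquad R:=\int_0^\infty p(t)\,dt .
\]
Here $p(t)$ is the stationary probability that the gated system with service times $\sigma\wedge t$ is empty. It is nonincreasing in $t$, and Theorem \ref{th:main} gives
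\begin{equation}\label{pbounds}
e^{-e\lambda m(t)}\le p(t)\le e^{-\lambda m(t)} .
\end{equation}

\begin{theorem}\label{th:crit}
For every $\lambda>0$ and every $G$, with the convention $1/\infty=0$,
\begin{equation}\label{escape}
\frac1{3R}\;\le\;\lambda\,\bP(B=\infty)\;\le\;\frac1R .
\end{equation}
Thus $B<\infty$ almost surely if and only if $R=\infty$. This is the case if $\int_0^\infty e^{-e\lambda m(t)}dt=\infty$, and it is not the case if $\int_0^\infty e^{-\lambda m(t)}dt<\infty$.
\end{theorem}
\begin{proof}
In view of (\ref{pbounds}) we need only prove (\ref{escape}). Let $\theta\ge0$ and $S:=T+\theta$. Write $\bE_x$ for expectation given $Y_1=x$, and set
\[
\eta(x):=1-\bE_x\big[e^{-\theta B};B<\infty\big].
\]
Then $\eta(0)=0$ and $1-\eta(x)=e^{-\theta x}\big(1-\bE_x\eta(Y_2)\big)$. The kernel (\ref{kernel}) is stochastically monotone, and continuous in $x$ in total variation. Hence $\eta$ is nondecreasing and continuous, and $\bE_x\eta(Y_2)=\int(1-e^{-xT(y)})\,\eta(dy)$. If $\theta>0$ then $\eta(\infty)=1$. So for all $\theta\ge0$,
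\begin{equation}\label{eta}
\eta(x)=\int_0^\infty\big(1-e^{-xS(y)}\big)\,\eta(dy).
\end{equation}
Taking $x=t$ and rearranging gives the counterpart of (\ref{flux}),
\begin{equation}\label{J}
J(t):=\int_0^te^{-tS}\,d\eta=\int_t^\infty\big(1-e^{-tS}\big)\,d\eta .
\end{equation}
Let $c_\theta:=\int_0^\infty S\,d\eta=\theta\eta(\infty)+\lambda\bE\eta(\sigma)$. Then $c_0=\lambda\bP(B=\infty)$, and $c_\theta\to c_0$ as $\theta\downarrow0$.

Let $\mu_t$, $\psi_t$ and $A_t<\infty$ belong to the system with tail $S\ind_{[0,t)}$. We compute $\int\eta\,d\mu_t$ in two ways. By (\ref{balance}) it equals $\int_0^t\psi_t(S)\,d\eta$, and by (\ref{eta}) it equals $\int_0^\infty(\psi_t(S)-S)\,d\eta$. Therefore
\begin{equation}\label{pair}
c_\theta=\int_t^\infty\psi_t\big(S(y)\big)\,\eta(dy)\qquad\mbox{for every }t>0 .
\end{equation}
Since $\mu_t$ is carried by $(0,t]$,
\begin{equation}\label{psit}
A_t\,\frac{1-e^{-tu}}{t}\le\psi_t(u)\le A_t\,u .
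\end{equation}

For the upper bound take $\theta=0$, so that $A_t=1/p(t)$. By (\ref{eta}), the monotonicity of $S$, and (\ref{J}),
\[
\eta'(t)-\int_t^\infty S\,d\eta=\int_0^tSe^{-tS}\,d\eta-\int_t^\infty S\big(1-e^{-tS}\big)\,d\eta\;\ge\;S(t)J(t)-S(t)J(t)=0 .
\]
Hence (\ref{pair}) and (\ref{psit}) give $c_0\,p(t)\le\eta'(t)$. Integrating over $t$ yields $c_0\le1/R$.

For the lower bound suppose that $R<\infty$ and take $\theta>0$. Lemma \ref{le:mono} gives $A_t\ge1/p(t)$, so $c_\theta\,p(t)\ge J(t)/t$ by (\ref{pair}) and (\ref{psit}). Adding the two expressions in (\ref{J}) and substituting $r=tS(y)$,
\begin{align*}
2\int_0^\infty J(t)\,\frac{dt}t&=\int_0^\infty\left(\int_{yS(y)}^\infty e^{-r}\,\frac{dr}r+\int_0^{yS(y)}(1-e^{-r})\,\frac{dr}r\right)\eta(dy)\\
&\ge\int_0^\infty e^{-r}(1-e^{-r})\,\frac{dr}r=\log2 .
\end{align*}
Thus $c_\theta R\ge\frac12\log2>\frac13$. Let $\theta\downarrow0$.
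\end{proof}

\subsection{The range of the critical arrival rate}

The gap between the two explicit conditions of Theorem \ref{th:crit} cannot be closed using only the asymptotic behavior of $m$ to first order.

\begin{theorem}\label{th:range}
Consider service time distributions with $m(t)\sim\log t$ as $t\to\infty$. For all of them $\bP(B=\infty)=0$ if $\lambda<1/e$, and $\bP(B=\infty)>0$ if $\lambda>1$. For each $\lambda\in(1/e,1)$ both behaviors occur within this class.
\end{theorem}
\begin{proof}
The first two assertions follow from Theorem \ref{th:crit}. Say that a tail has index $a$ if $\int_0^tT(y)\,dy\sim a\log t$. A change of time unit, $T(y)\mapsto cT(cy)$, alters neither the index nor $\bP(B=\infty)$. Choosing $c$ so that the arrival rate becomes $a$ gives $m(t)\sim\log t$. Moreover $R$ is nonincreasing in $T$, and $T$ may be multiplied by any constant. It is therefore enough to find tails with $R=\infty$ and index arbitrarily close to $1$, and tails with $R<\infty$ and index arbitrarily close to $1/e$.

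Let $s>0$ and $r:=1+se^s$. Put $T=s$ on $[0,1)$ and $T=sr^{-k}$ on $[r^{k-1},r^k)$ for $k\ge1$. Apply the upper bound of Lemma \ref{le:W}(a) to $T\ind_{[0,r^n)}$ along the points $0,1,r,\ldots,r^n$. At each step $uz=s$, so $p(r^n)\ge r^{-n-1}$ and
\[
R\ge\sum_{n\ge1}(r^n-r^{n-1})\,r^{-n-1}=\infty .
\]
The index is $s(1-1/r)/\log r$, which tends to $1$ as $s\to\infty$.

Next let $0<\eps<\frac14$, $H:=H_\eps$, $b>1$ and $r:=b^{(1-2\eps)eH}>b$. Put
\[
\Delta:=\bigcup_{k\ge0}[r^k,br^k),\qquad T(y):=\frac{H}{\min(\Delta\cap[y,\infty))},
\]
so that $yT(y)=H$ on $\Delta$. Consider the system with tail $T\ind_{[0,r^n)}$, and let $\Delta_n:=\Delta\cap[0,r^n)$. For each $y\in\Delta_n$, Lemma \ref{le:W}(c) gives $z>y$ with
\[
W(z)/W(y)\ge e^{(1-\eps)Hz/y}\ge(z/y)^{(1-\eps)eH}.
\]
Start from $y=1$, and repeat with $y$ replaced by the first point of $\Delta_n\cap[z,\infty)$ as long as there is one. Each step multiplies $W$ by at least $e^{(1-\eps)H}$, so the procedure stops. The intervals $[y,z)$ then cover $\Delta_n$, whence $1/p(r^n)\ge b^{(1-\eps)eHn}$ and
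\[
R\le1+\sum_{n\ge0}r^{n+1}b^{-(1-\eps)eHn}<\infty .
\]
The integral of $T$ over $[r^k,r^{k+1})$ is $H(\log b+1-b/r)$. The index is thus
\[
\frac{\log b+1-b/r}{(1-2\eps)\,e\log b},
\]
which is arbitrarily close to $1/e$ for small $\eps$ and large $b$.
\end{proof}

\subsection{Maximal branching processes}

Let $F$ be a distribution function on $\{0,1,2,\ldots\}$ with $0<F(0)<1$. Lamperti's maximal branching process is the chain with $\bP(X_{n+1}\le j\mid X_n=i)=F(j)^i$. Put $\Pi_n:=F(0)F(1)\cdots F(n-1)$.

\begin{corollary}\label{cor:mbp}
From any initial state $X_0\ge1$, the process dies out almost surely if $\sum_n\Pi_n^{\,e}=\infty$, and survives with positive probability if $\sum_n\Pi_n<\infty$. The exponent $e$ in the first condition cannot be decreased, and the exponent $1$ in the second cannot be increased.
\end{corollary}
\begin{proof}
The process is the chain (\ref{kernel}) with $T(y)=-\log F(\lfloor y\rfloor)$, and $e^{-\lambda m(n)}=\Pi_n$. By (\ref{eta}) with $\theta=0$, the survival probability from a state $x>0$ is positive if and only if $c_0=\lambda\bP(B=\infty)>0$. So the two tests follow from Theorem \ref{th:crit}.

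In the examples of Theorem \ref{th:range}, replace $T(y)$ by the larger tail $T(\lfloor y\rfloor)$ when $R<\infty$, and by the smaller tail $T(\lfloor y\rfloor+1)$ when $R=\infty$. The index is unchanged. For every $a\in(1/e,1)$ this produces both a surviving and a dying process with $\Pi_n=n^{-a+o(1)}$, which proves the last assertion.
\end{proof}

\begin{remark}
The survival condition is not new. It is Kesten's criterion for the long-range percolation model in \cite{Lam1}, and like the last condition of Theorem \ref{th:crit} it also follows by comparison with the system without a gate. What Corollary \ref{cor:mbp} adds is the extinction test and the optimality of both exponents.
\end{remark}

\section{Appendix}

\subsection{An inequality for gamma averages of a monotone function}

We approximate $Z$ by a product of simple factors, each of which acts as the inverse of a first order differential operator. The concavity step below is modeled on the usual proof of entropy inequalities for viscous conservation laws.

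\begin{proof}[Proof of Lemma \ref{le:gamma}]
All integrals are over $\bR$ unless indicated. Since $M\ge1$ is monotone, for any positive random variables $P,P'$ on the same space,
\begin{equation}\label{L1}
\int\big|\log\bE M(e^xP)-\log\bE M(e^xP')\big|\,dx\le\big(M(\infty)-1\big)\,\bE\big|\log(P/P')\big| .
\end{equation}
In particular $v-\ell$ is integrable.

Let $Q_4,Q_5,\ldots$ be independent, $Q_k$ having density $kr^{k-1}$ on $(0,1)$. Put $P_4:=1$, $P_n:=Q_4\cdots Q_{n-1}$ and $\Phi_n(x):=\bE M(e^xP_n)$. Then
\[
\bE P_n^s=\prod_{j=4}^{n-1}(1+s/j)^{-1},\qquad\Phi_{k+1}(x)=ke^{-kx}\int_{-\infty}^xe^{kr}\,\Phi_k(r)\,dr .
\]
The first formula shows that $P_n$ has the beta distribution with parameters $4$ and $n-4$ when $n\ge5$. The second shows that $\Phi_k$ is Lipschitz for $k\ge5$. The functions $s_k:=(\log\Phi_k)'$, $k\ge5$, are nonnegative with integral $\log M(\infty)$, and almost everywhere
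\begin{equation}\label{ode}
\Phi_k=\Phi_{k+1}\,(1+s_{k+1}/k),\qquad k\ge4 .
\end{equation}
For $k\ge5$ it follows that $s_{k+1}$ is Lipschitz and vanishes at $\pm\infty$, and that $s_k=s_{k+1}+s_{k+1}'/(k+s_{k+1})$. Let $g(s):=\log(1+s/j)$ for a fixed $j\ge4$. By concavity,
\[
g(s_k)\le g(s_{k+1})+\frac{g'(s_{k+1})}{k+s_{k+1}}\,s_{k+1}' .
\]
The last term is integrable and is the derivative of a function of $s_{k+1}$, so its integral is zero. Thus $\int g(s_k)\,dx$ is nondecreasing in $k\ge5$, and (\ref{ode}) gives
\[
\int\log\frac{\Phi_4}{\Phi_n}\,dx=\sum_{j=4}^{n-1}\int\log\Big(1+\frac{s_{j+1}}j\Big)\,dx\le\sum_{j=4}^{n-1}\int\log\Big(1+\frac{s_n}j\Big)\,dx .
\]
Put $v_n(x):=\log\Phi_n(x+\log n)$ and $K_n(s):=\log\bE(nP_n)^s$. We have $\log\Phi_4=\ell$ and $\int(v_n-\log\Phi_n)\,dx=\log n\int s_n\,dx$. The last display therefore becomes
\begin{equation}\label{finite}
\int(v_n-\ell)\,dx\ge\int K_n(v_n')\,dx .
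\end{equation}

It remains to let $n\to\infty$. If $Z_n$ is an independent gamma variable of shape $n$, then $P_nZ_n$ is distributed as $Z$, and $\bE|\log(Z_n/n)|\to0$. By (\ref{L1}) the left side of (\ref{finite}) tends to $\int(v-\ell)\,dx$. The density of $\log(nP_n)$ is
\[
f_n(r)=\frac{(n-1)(n-2)(n-3)(n-4)}{6n^4}\;e^{4r}\,\big((1-e^r/n)^+\big)^{n-5}.
\]
These densities are uniformly bounded for $n\ge10$ and converge pointwise to the density of $\log Z$. Hence $v_n\to v$ pointwise. Since $(e^{v_n})'(x)=\int f_n(r-x)\,\Phi_4(dr)$, also $v_n'\to v'$ pointwise. Finally $K_n\to K$ locally uniformly on $[0,\infty)$, and $K_n(s)\ge s\big(\log n-\sum_{j=4}^{n-1}1/j\big)\ge0$ there. Fatou's lemma completes the proof.
\end{proof}

\subsection{The estimate for $I_1+I_2$}

\begin{proof}[Proof of Lemma \ref{le:elem}]
Put $r:=h/\kappa$, $q:=1/(1+r)$ and $d:=1-q=rq\in[0,1)$. As $h\xi=rZ$,
\[
I_1=q^4(1+2d)+\frac h2\,\bE\big[(1-\xi)^+e^{-h\xi}\big].
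\]
The density of $\xi$ at $t$ is at most $\kappa^4t^3/6$. For $t\le1$ we have $e^{-ht}\le(1+\kappa rt)^{-1}\le q/t$, because $\kappa>1$. Hence
\begin{equation}\label{I1}
I_1\le q^4(1+2d)+\frac{\kappa^5d}{12}\int_0^1t^2(1-t)\,dt\le q^4(1+2d)+0.03\,d .
\end{equation}

With $x:=\kappa a$, the quantity under the supremum in $I_2$ is
\[
r\int_0^\infty\Big(1+\frac{rt}2\Big)e^{-rt}\,\frac{x(x+t)^3}{6}\,e^{-x-t}\,dt=d\sum_{j=0}^3w_j\,\phi_j(x),
\]
where
\[
w_j:=q^j\Big(1+\frac{(j+1)d}2\Big),\qquad\phi_j(x):=\frac{x^{4-j}e^{-x}}{(3-j)!}.
\]
The $w_j$ are nonincreasing, since $w_{j+1}/w_j\le(1-d)(1+d/2)\le1$. We have $\phi_0\le4^4e^{-4}/6<0.8$ and $\phi_1\le3^3e^{-3}/2<0.8$. The sum $\sum_j\phi_j$ is largest at the unique positive root $x_0$ of $1+x+x^2/2+x^3/6=x^4/6$, where it equals $x_0^5e^{-x_0}/6$. At $x=2.95$ the left side of this equation is below $12.6$ and the right side is above $12.6$. So $x_0<2.95$ and $\sum_j\phi_j<2.95^5e^{-2.95}/6<2$. Consequently
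\begin{align}
I_2&\le d\,\big(2w_2+0.8(w_0-w_2)+0.8(w_1-w_2)\big)\nonumber\\
&=2d+0.2d^2-1.6d^3+0.6d^4 .\label{I2}
\end{align}
Since $q^4(1+2d)=1-2d-2d^2+8d^3-7d^4+2d^5$, adding (\ref{I1}) and (\ref{I2}) gives
\[
I_1+I_2\le1+0.03d+d^2\big(-1.8+6.4d-6.4d^2+2d^3\big)\le1+0.03d+0.25d^2 .
\]
Here we used that the cubic in parentheses has maximum $0.248$ on $[0,1]$, attained at $d=0.8$.

On the other hand $1-\kappa/2<0.36$, so
\[
\frac{1+h/2}{\sqrt{1+h/\kappa}}=\frac{1-(1-\kappa/2)d}{\sqrt{1-d}}\ge\frac{1-0.36d}{\sqrt{1-d}}\ge1+0.14d+0.195d^2 .
\]
The omitted Taylor coefficients are positive, because each coefficient of $(1-d)^{-1/2}$ is at least half the preceding one. Finally $0.03d+0.25d^2\le0.14d+0.195d^2$ on $[0,1]$.
\end{proof}

\end{document}
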